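# On the Positive Definite Functions of the Symmetrized Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Mohri, Rastogi and Riley proved that the symmetrized relative entropy $D_{sym}$ is neither positive definite nor negative definite. We study how far this can be repaired by using $F(D_{sym})$ instead, for any Borel function $F$. Consider the distributions over $k$ letters whose probabilities are all at least $\delta$, where $\delta\le 1/(2k)$. We prove that if $F(D_{sym})$ is positive or negative definite on this set, then $F$ is constant on $[t,\frac12\log\frac1{4\delta}]$, up to a fraction $O(e^{-ckt/\delta}+\delta^{-2}e^{-ck})$ of the oscillation of the kernel. Unless $\delta$ is exponentially small in $k$, the kernel thus barely distinguishes divergences in that range beyond the scale $\delta/k$.

This scale is attained. The Gaussian kernel $\exp(-\lambda D_{sym})$ is positive definite for no $\lambda>0$, and every non-constant function real-analytic on $[0,\infty)$ fails as well. Yet an explicit function of $D_{sym}$ within $1/k$ of the Gaussian kernel is positive definite as soon as $\lambda\ge Ck/\delta$.

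Finally, we consider deterministic probabilistic automata generating binary strings of length $n$, with at most $2n$ states and transition weights in $[1/4,3/4]$. For divergences up to $1/2$, the corresponding scale is $2^{-\Theta(n)}$.

## 1. Introduction

Documents, speech segments and biological sequences are often represented by distributions, in particular by probabilistic automata. To apply a kernel method to such data, one needs a positive definite kernel on distributions. A popular candidate is the Gaussian kernel $\exp(-\lambda D_{sym})$ [Moreno et al., 2003].

Cortes et al. [2008] gave efficient algorithms for the relative entropy of unambiguous probabilistic automata, which make this kernel computable. They also showed that $D_{sym}$ is neither positive definite nor negative definite. By a theorem of Schoenberg [1938a], the Gaussian kernel therefore fails to be positive definite for some $\lambda$.

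That result leaves three remedies open. One could tune $\lambda$. One could smooth the distributions, so that no probability is below a floor $\delta$. One could also replace the exponential by another function $F$, as in Laplace, Matérn or rational quadratic kernels. This paper examines what the three remedies can achieve together.

Our main result is a lower bound for all Borel functions $F$ (Theorem 10). With $k$ letters and a floor $\delta\le1/(2k)$ that is not exponentially small in $k$, a positive definite kernel $F(D_{sym})$ is nearly constant from a large multiple of $\delta/k$ up to $\frac12\log\frac1{4\delta}$. For example, take distributions mixed in equal parts with the uniform distribution. For large $k$, the kernel assigns almost the same similarity to pairs at divergence $k^{-1.9}$ and to pairs at divergence $1$.

We match this bound with a construction (Theorem 15). No non-constant function analytic on $[0,\infty)$ can serve, even with two letters (Theorem 5). However, averaging the Gaussian kernel over a concentrated but heavy-tailed distribution of $\lambda$ gives a positive definite kernel at the scale $\delta/k$. On a natural class of probabilistic automata, the two results show that the best scale is exponentially small in the number of states (Theorem 16).

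Section 2 gives definitions and an interpolation lemma. Section 3 treats analytic functions and Section 4 proves the general lower bound. Section 5 gives the construction and discusses related work. Section 6 deals with automata.

## 2. Preliminaries

Logarithms are natural. Except in Lemma 4 and Section 3, the letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

### 2.1. *Kernels*

A *measure* on a set $X$ is here a finitely supported function $\nu$ on $X$, real-valued unless stated otherwise. Its *mass* is $\sum_x\nu(x)$, and $\mathbf 1_x$ is the unit mass at $x$. We write
$$\nu(h)=\sum_x\nu(x)h(x),\qquad H[\nu]=\sum_{x,y}\nu(x)\nu(y)H(x,y).$$

**Definition 1.** *A real symmetric kernel $H$ is* positive definite symmetric *(PDS) if $H[\nu]\ge0$ for all $\nu$. It is* negative definite symmetric *(NDS) if $H[\nu]\le0$ for all $\nu$ of mass zero.*

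We use the following standard facts [Berg et al., 1984]. Tensor products of PDS kernels are PDS. If $H$ is NDS, then $-\sum\alpha(x)\overline{\beta(y)}H(x,y)$ is a positive semidefinite Hermitian form on complex measures of mass zero. If in addition $H$ vanishes on the diagonal, then $H\ge0$ and $\sqrt H$ satisfies the triangle inequality.

### 2.2. *Smoothed Distributions and Probabilistic Automata*

Let $\Delta(k,\delta)$ be the set of distributions over $k\ge2$ letters with all probabilities at least $\delta>0$. We set
$$D_{sym}(p\|q)=D(p\|q)+D(q\|p)=\sum_i(p_i-q_i)\log\frac{p_i}{q_i}.$$
The factor $1/2$ sometimes included in this definition can be absorbed in $F$.

**Definition 2.** *A Borel function $F:[0,\infty)\to\mathbb R$ is* definite *on a set of distributions if $F(D_{sym})$ is PDS or NDS on that set. Its* oscillation *there is $M=\sup_{p,q}|F(D_{sym}(p\|q))-F(0)|$.*

If $F$ is definite, one of the functions $\pm(F-F(0))$ gives an NDS kernel vanishing on the diagonal. In the PDS case, $M\le2F(0)$.

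**Definition 3.** *$\mathcal A_n$ is the class of deterministic probabilistic automata with at most $2n$ states that accept exactly $\{a,b\}^n$, have initial and final weights $1$, and have at each non-final state two outgoing transitions with weights in $[1/4,3/4]$ summing to one.*

Each automaton in $\mathcal A_n$ defines a distribution in $\Delta(2^n,4^{-n})$.

### 2.3. *Interpolation*

**Lemma 4.** *Let $\Omega\subset\mathbb C$ be an open rectangle, $x\in\Omega\cap\mathbb R$ and $z\in\Omega$. There are $r>0$, $\kappa\in(0,1)$ and $C_1>1$ with the following property. Any $\ell+1$ distinct nodes in $[x-r,x+r]$ support a complex measure $\nu$ of mass one such that*
$$|\nu(h)-h(z)|\le C_1\kappa^{\ell}\sup_\Omega|h|$$
*for all bounded holomorphic $h$ on $\Omega$. For the nodes $x+ri/\ell$, $0\le i\le\ell$, we also have $\sum|\nu|\le C_1^{\ell}$.*

**Proof.** Map $\Omega$ conformally onto the unit disc by $\phi$, with $\phi(x)=0$. Put $b=|\phi(z)|$ and $\epsilon=(1-b)/4$. Choose $r$ such that $[x-r,x+r]\subset\Omega$ and $|\phi|\le\epsilon$ on that interval.

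Let $\nu(h)$ be the value at $\phi(z)$ of the Lagrange interpolant of $h\circ\phi^{-1}$ at the images of the nodes. Hermite's remainder formula, on circles of radius tending to one, bounds the error by $\kappa^{\ell+1}\sup|h|/(1-b)$, where $\kappa=(b+\epsilon)/(1-\epsilon)<1$.

For equally spaced nodes, the images of nodes $i$ and $i'$ are at distance at least $c|i-i'|/\ell$, with $c$ independent of $\ell$. The $i$th weight thus has modulus at most $(\ell/c)^\ell/(i!(\ell-i)!)$. These bounds sum to at most $(2e/c)^\ell$. □

## 3. Analytic Functions of the Relative Entropy

**Theorem 5.** *Let $p\ne q$ be strictly positive distributions over a finite set, and let $F$ be real-analytic on a neighborhood of $[0,\infty)$. If $F$ is definite on an infinite set of mixtures of $p$ and $q$, then $F$ is constant on $[0,\infty)$.*

**Proof.** Parametrize affinely as $p_y$, $0<y<1$, all the strictly positive distributions on the line through $p$ and $q$. Put $d(y,y')=D_{sym}(p_y\|p_{y'})$. For one of $f=\pm(F-F(0))$, the kernel $H=f(d)$ is NDS on a set $Y$ with an accumulation point $x\in(0,1)$.

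We first show that $H$ is NDS on $(0,1)$. Take a measure of mass zero on $(0,1)$. Since $H$ is real-analytic, it is bounded and holomorphic on $\Omega\times\Omega$ for a thin rectangle $\Omega$, symmetric about the real axis, that contains $x$ and the support of the measure. Replace each point mass by the measure of Lemma 4, with nodes in $Y$. The resulting measure has mass zero, so it satisfies the NDS inequality. Letting $\ell\to\infty$ gives the inequality for the original measure.

Some coordinates of $p_y$ vanish at $y=0$. Hence, for some $A>0$ and all $y,y'\le1/2$,
$$d(y,y')=A(y-y')\log(y/y')+O((y-y')^2),$$
with a non-negative remainder. Fix $t>0$ and let $y\to0$. Then $d(y,y^2)\to0$, so there is eventually $y'\in(0,y^2)$ with $d(y,y')=t$. This gives $\log(y/y')=O(1/y)$, and so $d(y^2,y')\to0$. By the triangle inequality,
$$\sqrt{f(t)}\le\sqrt{f(d(y,y^2))}+\sqrt{f(d(y^2,y'))}\longrightarrow0 .$$
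Thus $f(t)=0$. □

In particular, when $\delta<1/k$, neither $\exp(-\lambda D_{sym})$ nor $(1+\lambda D_{sym})^{-s}$ is PDS on $\Delta(k,\delta)$, for any $\lambda,s>0$.

## 4. Arbitrary Functions of the Relative Entropy

A general $F$ has no analytic continuation. We use many letters to average $F$ until it is exponentially close to a polynomial, and continue that polynomial instead.

Let $I=\{\theta\in\mathbb R:|\tanh\theta|\le1/2\}$. Two letters with probabilities $w(1\pm\tanh\theta)$ contribute $w\,j(\theta,\theta')$ to $D_{sym}$, where
$$j(\theta,\theta')=2(\theta-\theta')(\tanh\theta-\tanh\theta').$$
On $I\times I$, the function $j$ has range $[0,2\log3]\subset[0,3]$.

Up to and including Proposition 9, we fix the following data:

- an integer $N\ge1$ and a real $W\ge1$;
- a continuous symmetric function $d$ on $[0,1]^2$ with $0\le d(y,y')\le W(y-y')^2$;
- a Borel function $f:[0,\infty)\to[-1,1]$ with $f(0)=0$ such that
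$$f\Big(d(y,y')+\sum_{i=0}^{6N}j(\theta_i,\theta_i')\Big)\quad\text{is NDS on }[0,1]\times I^{6N+1}.\tag{1}$$

### 4.1. *Shift Operators*

Let $(\tau_sh)(t)=h(t+s)$. For $x,x'\in I^3$, let $J(x,x')$ be the sum of $j$ over the three coordinates.

**Definition 6.** *An operator is* admissible *if it is a non-negative combination, or an average, of operators $\sum_{x,x'}\nu(x)\nu(x')\tau_{J(x,x')}$, where $\nu$ is a measure on $I^3$.*

Let $A$ be a product of at most $2N$ admissible operators. Test (1) on the product of a measure of mass zero in $(y,\theta_0)$ with measures on disjoint triples of the other coordinates, keeping unused coordinates fixed. This shows that
$$(Af)\big(d(y,y')+j(\theta,\theta')\big)\quad\text{is NDS on }[0,1]\times I.\tag{2}$$
In particular, for $0\le t\le d(0,1)$, the linear functional
$$L_t(A)=(Af)(t)-(Af)(0)$$
is non-negative on such products.

For $0<u\le1$, define
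$$Z=\frac1u\int_0^u\tau_s\,ds,\qquad S=\frac{7+Z}{8}.$$

**Lemma 7.** *The operators $S$, $1-S$, $S-\tau_u$ and $S+\tau_u$ are admissible.*

**Proof.** Let $0\le s\le u$. Start from a corner of $I^3$ and obtain $x_i$ by moving coordinate $i$ only, so that $x_1,x_2,x_3$ have divergences $u-s/2$, $s/2$, $s/2$ from the corner. Then $J(x_1,x_2)=J(x_1,x_3)=u$ and $J(x_2,x_3)=s$.

The weights $(1,0,0)$, $(0,1,\pm1)$ and $(2,-1,-1)$ show that $1$, $1\pm\tau_s$ and $3-4\tau_u+\tau_s$ are admissible. The weights $(1,1,1)$ with $s=u$ give $1+2\tau_u$. Now average over $s$ and use
$$8S=6+(1+Z),\qquad 8(S-\tau_u)=(3-4\tau_u+Z)+4(1-\tau_u),$$
$$8(1-S)=1-Z,\qquad 8(S+\tau_u)=2+(1+Z)+4(1+2\tau_u).\qquad\square$$

### 4.2. *Smoothing*

The next lemma is the main step. It rests on the fact that $\tanh$ has period $\mathrm i\pi$. The points $\theta$ and $\theta+\mathrm i\pi$ are therefore at divergence zero from each other, although their divergences from a third point differ.

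**Lemma 8.** *There are absolute constants $\sigma,T,N_0>0$ such that, if $N\ge N_0$ and $u=T/N$, then $L_t(S^N)\le CWe^{-\sigma N}$ for all $t\in[0,d(0,1)]$.*

**Proof.** *Constants.* Let
$$\Omega=\{w:\tfrac18<\operatorname{Re}w<\tfrac38,\ |\operatorname{Im}w|<4\},\qquad x=\tfrac14,\qquad z=x+\mathrm i\pi.$$
Then $\Omega\cap\mathbb R\subset I$, and $j$ is holomorphic on $\Omega\times\Omega$ with $|j|\le C_0$ for some $C_0\ge2$. Take $\kappa,C_1$ from Lemma 4. Choose $\gamma,\sigma,T>0$, in this order, so that
$$C_1^{2\gamma}\le e^{1/128},\qquad 8\sigma\le\tfrac1{128},\qquad \kappa^\gamma\le e^{-9\sigma},\qquad T\ge\max(192e^2,\,2C_0/\sigma).$$
Finally take $N_0\ge T$ sufficiently large.

*Polynomial approximation.* Let $G=S^Nf$. Then $|G|\le1$ and $G=\sum_b\Pr[B=b]\,Z^bf$, where $B$ is binomial with parameters $N$ and $1/8$. Put $b_0=\lfloor N/16\rfloor\ge N/32$. By Chernoff's bound, the terms with $b\le b_0$ contribute at most $e^{-N/64}$.

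The function $Zf$ is continuous, and $(Zh)'=(\tau_u-1)h/u$ for continuous $h$. The sum of the terms with $b>b_0$ therefore has a continuous $i$th derivative bounded by $(2N/T)^i$, for every $i\le b_0$. Let $P$ be its Taylor polynomial of degree $b_0-1$ at $0$. Then
$$|G-P|\le e^{-N/64}+\frac{(6N/T)^{b_0}}{b_0!}\le2e^{-N/64}\quad\text{on }[0,3].\tag{3}$$
For complex $|\zeta|\le C_0$, we have $|P(\zeta)|\le e^{2N|\zeta|/T}\le e^{\sigma N}$. By Cauchy's estimates,
$$P(\zeta)=P(0)+P'(0)\zeta+O(e^{\sigma N}|\zeta|^2)\quad\text{for }|\zeta|\le1.\tag{4}$$

*Continuation.* By (2), the form $\langle\alpha,\beta\rangle=-\sum\alpha(\theta)\overline{\beta(\theta')}G(j(\theta,\theta'))$ is positive semidefinite on complex measures of mass zero on $I$. Let $\nu$ be given by Lemma 4, with equally spaced nodes and $\ell=\lceil\gamma N\rceil$. Put
$$\eta=e^{-2\sigma N},\qquad\alpha=\nu-\mathbf 1_x,\qquad\beta=\mathbf 1_{x+\eta}-\mathbf 1_x .$$

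We evaluate $\langle\alpha,\alpha\rangle$ and $\langle\alpha,\beta\rangle$ in two steps. Replacing $G$ by $P$ costs $O(C_1^{2\ell}e^{-N/64})$, by (3). Next, $P(j(\cdot,\cdot))$ is holomorphic and bounded by $e^{\sigma N}$ on $\Omega\times\Omega$, and $\Omega$ is symmetric about the real axis. Replacing $\nu$ and $\bar\nu$ by evaluation at $z$ and $\bar z$, one variable at a time, thus costs $O(\kappa^\ell e^{\sigma N})$. Both errors are $O(e^{-8\sigma N})$.

Since $\tanh z=\tanh\bar z=\tanh x$, the function $j$ vanishes at $(z,\bar z)$, $(z,x)$, $(x,\bar z)$ and $(x,x)$. Hence
$$\langle\alpha,\alpha\rangle=O(e^{-8\sigma N}).$$
Let $v=\tanh(x+\eta)-\tanh x\in[\eta/2,\eta]$. Then $j(x,x+\eta)=2\eta v$ and $j(z,x+\eta)=2\eta v-2\pi\mathrm iv$. By (4),
$$\langle\alpha,\beta\rangle=P(2\eta v)-P(2\eta v-2\pi\mathrm iv)+O(e^{-8\sigma N})=2\pi\mathrm iv\,P'(0)+O(e^{-3\sigma N}).$$
As $\langle\beta,\beta\rangle\le4$, the Cauchy–Schwarz inequality gives $\langle\alpha,\beta\rangle=O(e^{-4\sigma N})$. It follows that $P'(0)=O(e^{-\sigma N})$. By (3) and (4),
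$$|G(s)-G(0)|\le C\eta e^{-\sigma N}\quad\text{for }0\le s\le\eta.\tag{5}$$

*Larger divergences.* Write $t=d(0,y)$ and divide $[0,y]$ into $\lceil\sqrt{W/\eta}\,\rceil$ equal steps. Each step has $d\le\eta$. By (2), the square root of $G(d(\cdot,\cdot))-G(0)$ satisfies the triangle inequality. So (5) gives $G(t)-G(0)\le CWe^{-\sigma N}$. □

### 4.3. *Lower Bound*

We now remove the smoothing.

**Proposition 9.** *Under assumption (1), for $0\le t\le t'\le d(0,1)$,*
$$|f(t')-f(t)|\le C\big(e^{-cNt}+We^{-cN}\big).$$

**Proof.** For $N<N_0$, it suffices to take $C$ large. Otherwise, let $u=T/N$, fix $s\in[0,d(0,1)]$, and put $w_i=L_s(S^{2N-i}(1-S)^i)$. By Lemma 7, $w_i\ge0$. For $0\le m\le N$, expanding $S^m(S+(1-S))^{2N-m}$ gives
$$L_s(S^m)=\sum_i\binom{2N-m}{i}w_i.\tag{6}$$
The case $m=0$ shows that $\sum_i\binom{2N}iw_i=f(s)\le1$. The case $m=N$ and Lemma 8 show that $w_i\le CWe^{-\sigma N}$ for $i\le N$.

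Choose an absolute $\epsilon\in(0,1/2)$ such that $\sum_{i\le2\epsilon N}\binom{2N}i\le e^{\sigma N/2}$. For $i>2\epsilon N$, we have $\binom{2N-m}i\le(1-\epsilon)^m\binom{2N}i$. Splitting (6) at $2\epsilon N$ yields
$$L_s(S^m)\le(1-\epsilon)^m+CWe^{-\sigma N/2}.$$

Let $A_\pm=(S\pm\tau_u)/2$. Both operators
$$S^m\pm\tau_u^m=(A_++A_-)^m\pm(A_+-A_-)^m$$
are non-negative combinations of products of $m$ admissible operators. Therefore
$$|f(mu+s)-f(mu)|=|L_s(\tau_u^m)|\le L_s(S^m).$$
Take $m=\min(N,\lfloor Nt/T\rfloor)$, and apply this with $s=t-mu$ and with $s=t'-mu$. □

**Theorem 10.** *Let $0<\delta\le1/(2k)$, and let $F$ be definite on $\Delta(k,\delta)$ with oscillation $M$. Then, for $0\le t\le t'\le\frac12\log\frac1{4\delta}$,*
$$|F(t')-F(t)|\le CM\big(e^{-ckt/\delta}+\delta^{-2}e^{-ck}\big).$$

**Proof.** The values of $D_{sym}$ on $\Delta(k,\delta)$ form an interval. It contains $[0,\frac12\log\frac1{4\delta}]$, as one sees by moving the free mass $1-k\delta\ge1/2$ from one letter to another. We may thus assume $0<M<\infty$ and, by enlarging $C$, that $k\ge30$.

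Let $N=\lfloor k/30\rfloor$. Give $6N+1$ pairs of letters the probabilities $2\delta(1\pm\tanh\theta_i)$, with $\theta_i\in I$. This uses at most $k/2$ letters. Give every other letter probability $\delta$. A mass $w\ge1/4$ remains, and we add $yw$ and $(1-y)w$ to two of these other letters.

On this family, $D_{sym}=2\delta\,(d(y,y')+\sum_ij(\theta_i,\theta_i'))$, where $2\delta d$ is the contribution of the last two letters. Since $(a-b)\log(a/b)\le(a-b)^2/\min(a,b)$, we have $d(y,y')\le\delta^{-2}(y-y')^2$. Moreover,
$$2\delta\,d(0,1)=2w\log(1+w/\delta)\ge\tfrac12\log\tfrac1{4\delta}.$$
Apply Proposition 9 with $W=\delta^{-2}$ and $f(s)=\pm(F(2\delta s)-F(0))/M$, setting $f(s)=0$ when $2\delta s$ is not a value of $D_{sym}$ on $\Delta(k,\delta)$. □

In particular, if one kernel $F(D_{sym})$ is PDS on $\Delta(k,1/(2k))$ for infinitely many $k$, then $F$ is constant on $(0,\infty)$. Such a kernel only tests equality.

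## 5. A Positive Definite Kernel at the Optimal Scale

Define
$$F_k(t)=\frac k2\int_1^\infty e^{-st}s^{-k/2-1}\,ds .$$
Thus $F_k(t)=\mathrm E[e^{-st}]$, where $\log s$ is exponentially distributed with mean $2/k$. The derivative of $e^{-st}$ with respect to $\log s$ has modulus at most $1/e$. Hence
$$0\le e^{-t}-F_k(t)\le1/k .$$

The plan is to show that the Gaussian kernel is positive up to an exponentially small error, and that the tail of the mixture absorbs this error.

### 5.1. *Change of Variables*

For $p,q\in\Delta(k,\delta)$, put $x_i=2\sqrt{p_i/\delta}$ and $y_i=2\sqrt{q_i/\delta}$. These numbers are at least $2$, and $D_{sym}(p\|q)=\delta\sum_i\psi(x_i,y_i)$, where $\psi(x,y)=(x-y)^2g(x,y)$ and
$$g(x,y)=\frac{x+y}2\int_0^1\frac{ds}{(1-s)x+sy}=\sum_{l\ge0}\frac1{2l+1}\Big(\frac{x-y}{x+y}\Big)^{2l}.\tag{7}$$
The integral extends $\psi$ holomorphically to arguments with positive real parts.

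We say that $(z,w)\in\mathbb C^2$ is *$r$-close* to $(x,y)\in[1,\infty)^2$ if $|z-x|\le r$ and $|w-y|\le r$.

**Lemma 11.** *(a) For $a\ge1/2$ and complex $|\zeta|,|\zeta'|\le1/8$, the function $\rho_a(\zeta,\zeta')=(\zeta-\zeta')^2-\psi(a+\zeta,a+\zeta')$ satisfies $|\rho_a|\le|\zeta-\zeta'|^4$.*

*(b) If $r$ is below an absolute constant and $(z,w)$ is $r$-close to $(x,y)$, then $\operatorname{Re}\psi(z,w)\ge\frac34(x-y)^2-Cr^2$.*

**Proof.** For (a), the ratio in the series (7) has modulus at most $\frac43|\zeta-\zeta'|\le\frac13$. Hence $|g-1|\le|\zeta-\zeta'|^2$.

For (b), the integral in (7) gives $g(z,w)=g(x,y)(1+O(r))$, since $x,y\ge1$. For small $r$, it follows that
$$\operatorname{Re}\psi(z,w)\ge g(x,y)\big(\tfrac34(x-y)^2-Cr^2\big).$$
If the last factor is non-negative, use $g(x,y)\ge1$. Otherwise $|x-y|\le1$, and we use $g(x,y)\le2$. □

### 5.2. *Approximate Positivity in One Coordinate*

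**Lemma 12.** *There is an absolute $\epsilon\in(0,2^{-10}]$ with the following property. Let $\mu\ge1$ and $a\ge1/2$. Let $V_a$ be the Taylor polynomial at the origin of*
$$U_a(\zeta,\zeta')=\exp\big(\mu(\zeta\zeta'+\rho_a(\zeta,\zeta'))\big),$$
*truncated at degree $n=\lfloor\epsilon\mu\rfloor$ in each variable. Then $V_a-\frac12$ is PDS on $\mathbb R$.*

**Proof.** For a real symmetric formal power series $R$, write $R\succeq0$ if its matrix of coefficients with indices in $\{0,\dots,n\}$ is positive semidefinite. Equivalently, $R$ is a sum of terms $h(\zeta)h(\zeta')$ modulo $\zeta^{n+1}$ and $\zeta'^{\,n+1}$. This property is preserved by sums and products. We must show that $U_a\succeq\frac12$.

Put $v=\zeta\zeta'$ and write $\rho_a=\rho(\zeta)+\rho(\zeta')+R$, where $\rho(\zeta)=\rho_a(\zeta,0)$. By Lemma 11(a), the coefficients of $R$ satisfy $|R_{lm}|\le8^{l+m}$. They vanish if $l=0$, $m=0$ or $l=m=1$. For a finite real sequence $(b_l)$, put $X=\sum_{l\ge2}8^l|b_l|$ and $B=2^{11}$. By Cauchy–Schwarz, $X^2\le\sum_{l\ge2}128^lb_l^2$, so
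$$\Big|\sum R_{lm}b_lb_m\Big|\le16|b_1|X+X^2\le\tfrac12b_1^2+129X^2\le\tfrac12b_1^2+\sum_{l\ge2}B^lb_l^2 .$$
With $Q(v)=\sum_{l\ge2}(Bv)^l$, this gives $v/2+Q(v)+R\succeq0$. Hence
$$\exp\big(\mu(v/2+Q(v)+R)\big)\succeq1.\tag{8}$$

Next let $\Gamma=\exp(\mu(v/2-Q(v)))=\sum_l\gamma_lv^l$. Then $\gamma_0=1$ and
$$l\gamma_l=\mu\Big(\tfrac12\gamma_{l-1}-\sum_{m=2}^lmB^m\gamma_{l-m}\Big).$$
Choose $\epsilon$ so that $\sum_{m\ge2}mB^m(4\epsilon)^{m-1}\le1/4$. We claim that $\gamma_l\ge\mu\gamma_{l-1}/(4l)$ for $1\le l\le n$. Indeed, the earlier cases give $0<\gamma_{l-m}\le(4\epsilon)^{m-1}\gamma_{l-1}$, and the recurrence gives the next case. Thus $\gamma_l\ge(\mu/4)^l/l!$ for $l\le n$.

Finally let $h=e^{-\mu\rho}=\sum_lh_l\zeta^l$. On $|\zeta|\le1/8$, we have $|\rho|\le|\zeta|^2/64$. For $1\le l\le n$, Cauchy's estimate at radius $4\sqrt{l/\mu}\le1/8$ gives
$$h_l^2\le e^{l/2}\big(\mu/(16l)\big)^l\le2^{-l}\gamma_l.$$
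So $\sum_{l\le n}h_l^2/\gamma_l\le2$, and Cauchy–Schwarz yields $\Gamma\succeq\frac12h(\zeta)h(\zeta')$. Multiplying (8) by $\Gamma$ gives
$$e^{\mu(v+R)}\succeq\Gamma\succeq\tfrac12h(\zeta)h(\zeta').$$
Multiplying by $e^{\mu\rho(\zeta)}e^{\mu\rho(\zeta')}$ gives $U_a\succeq\frac12$. □

Let $K_\mu=e^{-\mu\psi}$ and $G_\mu(x,y)=e^{-3\mu(x-y)^2/4}$.

**Lemma 13.** *There is an absolute $r_1>0$ such that, for every $\mu\ge1$, we can write $K_\mu=P_\mu+E_\mu$ on $[1,\infty)^2$, where $P_\mu-\frac13G_\mu$ is PDS. Moreover, $E_\mu$ extends holomorphically, with*
$$|E_\mu(z,w)|\le Ce^{-c\mu}e^{-\mu(x-y)^2/16}$$
*whenever $(z,w)$ is $r_1$-close to $(x,y)$.*

**Proof.** For real $a$, put $\zeta=z-a$ and $\zeta'=w-a$. The formula for $U_a$ then makes sense for all $a$, and
$$e^{-3\mu(\zeta^2+\zeta'^2)/2}\,U_a=e^{-\mu(\zeta^2+\zeta'^2)}\,e^{\mu((z-w)^2/2-\psi(z,w))}.\tag{9}$$
Integrating over $a$ gives
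$$K_\mu(z,w)=\sqrt{2\mu/\pi}\int_{\mathbb R}e^{-3\mu(\zeta^2+\zeta'^2)/2}\,U_a(\zeta,\zeta')\,da .$$
Define $P_\mu$ by replacing $U_a$ with $V_a$ in this integral, where $V_a=1$ for $a<1/2$. Replacing $U_a$ with $1/2$ would give $G_\mu/\sqrt6$. By Lemma 12, $P_\mu-\frac13G_\mu$ is PDS.

To bound $E_\mu=K_\mu-P_\mu$, let $(z,w)$ be $r$-close to $(x,y)$, with $r$ small, and put $s=|\zeta|^2+|\zeta'|^2$. Note that $\operatorname{Re}(\zeta^2+\zeta'^2)\ge s-4r^2$. For $a\ge1/2$, Lemma 11(a) shows that $|U_a|\le e^{\mu s}$ on the bidisc of radius $1/8$.

Suppose that $s\le\epsilon/16$. Then $a\ge1/2$, and Cauchy's estimates at radius $\sqrt\epsilon/2$ give
$$|U_a-V_a|\le4\cdot2^{-n}e^{\epsilon\mu/2}\le8e^{-\epsilon\mu/6}.$$

Suppose that $s>\epsilon/16$. By Lemma 11(b), the modulus of (9) is at most $e^{-\mu s+C\mu r^2}$. To bound $V_a$, estimate its coefficient of index $(l,m)$ at the radii $\sqrt{l/(2\mu)}$ and $\sqrt{m/(2\mu)}$. Since $(2e\mu|\zeta|^2/l)^{l/2}\le e^{\mu|\zeta|^2}$, this gives $|V_a|\le(n+1)^2e^{\mu s}$.

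In both cases, the integrands of $K_\mu$ and $P_\mu$ differ by at most
$$C\mu^2\,e^{-\epsilon\mu/64+C\mu r^2}\,e^{-\mu s/4}.$$
Use $s\ge\frac12((x-a)^2+(y-a)^2)-2r^2$, integrate over $a$, and take $r_1$ small. This proves the bound. It also shows that the integrals converge locally uniformly, so $E_\mu$ is holomorphic. □

### 5.3. *Construction*

By Lemmas 11(b) and 13, each of the holomorphic kernels $H=K_\mu$, $P_\mu$ and $e^{c\mu}E_\mu$ satisfies
$$|H(z,w)|\le Ce^{-\mu(x-y)^2/16+C\mu r^2}\tag{10}$$
whenever $(z,w)$ is $r$-close to $(x,y)$ and $r\le r_1$. For a measure $\nu$ on $\mathbb R^k$, let $\hat\nu(\xi)=\sum_x\nu(x)e^{-\mathrm i\xi\cdot x}$.

**Lemma 14.** *Let $\mu\ge k$, and let each of $H_1,\dots,H_k$ be one of these three kernels. For every measure $\nu$ on $[2,\infty)^k$,*
$$\big|(H_1\otimes\dots\otimes H_k)[\nu]\big|\le C^k\mu^{-k/2}\int_{\mathbb R^k}|\hat\nu(\xi)|^2\Big(1+\frac{|\xi|^2}{k\mu}\Big)^{-k}d\xi .$$

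**Proof.** For $l,m\le2k$, apply Cauchy's estimates to (10) at the radii $\frac{r_1}2\sqrt{l/\mu}$ and $\frac{r_1}2\sqrt{m/\mu}$. For an absolute $B\ge1$ and all $x,y\ge1$, this gives
$$|\partial_x^l\partial_y^mH_i(x,y)|\le C(B\mu)^{(l+m)/2}\sqrt{l!\,m!}\;e^{-\mu(x-y)^2/16}.\tag{11}$$

We extend the kernels to $\mathbb R^2$ with a cutoff. Convolve the indicator of $[3/2,\infty)$ with the centered uniform densities of lengths $1/(8\sqrt{\mu l})$, $1\le l\le2k$, and with a smooth density supported in $[-1/8,1/8]$. The lengths sum to less than $1/2$. The result $\chi$ is therefore smooth, vanishes near $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Differentiating each of the first $l$ uniform densities once shows that
$$|\chi^{(l)}|\le(256\mu)^{l/2}\sqrt{l!}\qquad(l\le2k).$$
By Leibniz's rule, $\tilde H_i=\chi(x)\chi(y)H_i$ satisfies (11) on $\mathbb R^2$ with a larger absolute $B$, which we now fix.

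Let $A=(1-\partial^2/(4Bk\mu))^k$. Since $\binom klk^{-l}\le1/l!$ and $\sqrt{(2l)!}\le2^ll!$,
$$\sum_{l=0}^k\binom kl(4Bk\mu)^{-l}(B\mu)^l\sqrt{(2l)!}\le2 .$$
Hence $|A_xA_y\tilde H_i|\le Ce^{-\mu(x-y)^2/16}$. By Schur's test, the integral operator $T_i$ with kernel $A_xA_y\tilde H_i$ has norm at most $C\mu^{-1/2}$ on $L^2(\mathbb R)$.

Define $\phi$ by $\hat\phi(\xi)=\hat\nu(\xi)\prod_i(1+\xi_i^2/(4Bk\mu))^{-k}$. It is obtained by convolving $\nu$ with two-sided exponential densities, so it decays exponentially, and $A^{\otimes k}\phi=\nu$. Integration by parts gives
$$\big|(H_1\otimes\dots\otimes H_k)[\nu]\big|=\big|\langle\phi,(T_1\otimes\dots\otimes T_k)\phi\rangle\big|\le C^k\mu^{-k/2}\|\phi\|_2^2 .$$
Conclude with Plancherel's theorem and the inequality
$$\prod_i\Big(1+\frac{\xi_i^2}{4Bk\mu}\Big)^{2k}\ge(4B)^{-k}\Big(1+\frac{|\xi|^2}{k\mu}\Big)^{k}.\qquad\square$$

**Theorem 15.** *There are absolute constants $c,C,k_0>0$ such that:*

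*(a) For all $k\ge2$, $0<\delta\le1/k$ and $\lambda\ge Ck/\delta$, the kernel $F_k(\lambda D_{sym})$ is PDS on $\Delta(k,\delta)$.*

*(b) If $k\ge k_0$, $e^{-ck}\le\delta\le1/(2k)$ and $0<\lambda\le ck/\delta$, it is not PDS on $\Delta(k,\delta)$.*

**Proof.** (a) Put $\mu_0=\lambda\delta$. In the variables of Section 5.1, the kernel is a positive multiple of
$$\int_{\mu_0}^\infty K_\mu^{\otimes k}\,\mu^{-k/2-1}\,d\mu .$$
By Lemma 13, $P_\mu^{\otimes k}-3^{-k}G_\mu^{\otimes k}$ is PDS. We also have
$$G_\mu^{\otimes k}[\nu]=(3\pi\mu)^{-k/2}\int|\hat\nu|^2e^{-|\xi|^2/(3\mu)}d\xi,$$
$$K_\mu^{\otimes k}-P_\mu^{\otimes k}=\sum_{i=1}^kP_\mu^{\otimes(i-1)}\otimes E_\mu\otimes K_\mu^{\otimes(k-i)}.$$
Apply Lemma 14 to each term of the sum. For $\mu\ge k$, we obtain
$$K_\mu^{\otimes k}[\nu]\ge\mu^{-k/2}\int|\hat\nu|^2\Big[C^{-k}e^{-|\xi|^2/(3\mu)}-C^ke^{-c\mu}\Big(1+\frac{|\xi|^2}{k\mu}\Big)^{-k}\Big]d\xi .$$

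Multiply by $\mu^{-k/2-1}$ and integrate over $\mu\ge\mu_0$, for fixed $\xi$. Put $\Lambda=\mu_0+|\xi|^2/k$. Restricted to $\mu\ge\Lambda$, the first term in brackets contributes at least
$$C^{-k}e^{-k/3}k^{-1}\Lambda^{-k}.$$
The subtracted term contributes at most
$$C^kc^{-1}e^{-c\mu_0}\Lambda^{-k}.$$
Since $\Lambda^{-k}$ is integrable over $\mathbb R^k$, the integrals may be exchanged. Once $\mu_0/k$ exceeds an absolute constant, the first contribution is the larger for every $\xi$.

(b) Suppose that the kernel is PDS. The function $f(t)=1-F_k(\lambda t)$ is increasing and concave. For $k\ge4$, it satisfies $\frac12\min(\lambda t,1)\le f(t)\le2\lambda t$.

Let $t'=\frac12\log\frac1{4\delta}$. For large $k$, we have $t'\ge1$, and all divergences are at most $2\log(1/\delta)\le8t'$. Hence $M\le8f(t')$. Take $t=C_2\delta/k$ with $C_2$ a large constant. With $c$ small and $k_0$ large, Theorem 10 gives $f(t')-f(t)\le f(t')/2$. Therefore
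$$2\lambda t\ge f(t)\ge\tfrac14\min(\lambda,1).$$
Since $t<1/8$ for large $k$, this forces $\lambda>1$, and then $\lambda\ge k/(8C_2\delta)$. □

### 5.4. *Comparison with Previous Work*

The closest result is that of Cortes et al. [2008, Section 6], which excludes $F(t)=t$. Harandi et al. [2014], working with covariance matrices, remarked that they knew no proof of the claimed positive definiteness of the Gaussian kernel of $D_{sym}$. For geodesic distances, Feragen et al. [2015] showed that a Gaussian kernel can be PDS for all $\lambda$ only on a flat space, and Da Costa et al. [2023] showed that on the circle it is PDS for no $\lambda$. These works concern particular functions $F$. We know of no earlier quantitative bound for all functions of $D_{sym}$, and of no matching construction.

Several of our tools have precedents.

- The propagation of positivity along an analytic kernel, used in Theorem 5, is known [Calabi, 1953, Neeb and Ólafsson, 2014].
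- Positive definite functions of sums over many coordinates were studied by Schoenberg [1938b] and Ressel [1985], in the limit of infinitely many coordinates.
- The use of (6) is a finite exchangeability argument in the spirit of Diaconis and Freedman [1980].
- Lemma 12 is akin to results on the positivity of high powers of Hermitian kernels [Catlin and D'Angelo, 1999], and Lemma 13 is an inequality of Gårding type.
- The cutoff in Lemma 14 is a standard construction [Hörmander, 1983, Section 1.3].

### 5.5. *Remarks*

Our lower bounds concern exact definiteness. Approximate definiteness is easier to obtain. By Lemma 13, when $\lambda\delta\ge1$, the Gaussian kernel on $\Delta(k,\delta)$ is uniformly within $(1+Ce^{-c\lambda\delta})^k-1$ of the PDS kernel $P_{\lambda\delta}^{\otimes k}$. This error is already small when $\lambda$ is a large multiple of $(\log k)/\delta$. The larger threshold $k/\delta$ comes from requiring the PDS kernel to be a function of $D_{sym}$ alone.

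## 6. Kernels on Probabilistic Automata

An automaton can reach some of its states with exponentially small probability, even when all its transition weights are close to $1/2$. This makes the scale exponentially small.

**Theorem 16.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. If $F$ is definite on $\mathcal A_n$ with oscillation $M$, then*
$$|F(t')-F(t)|\le CMe^{-cn}\qquad\text{for }e^{-cn}\le t\le t'\le1/2 .$$
*On the other hand, $F_{2^n}(\lambda D_{sym})$ is PDS on $\mathcal A_n$ for every $\lambda\ge C\,8^n$.*

**Proof.** The second statement is Theorem 15(a) with $k=2^n$ and $\delta=4^{-n}$.

For the first, let $c_0\le1$ be the constant in the exponents of Proposition 9. Put
$$N=\lfloor n/30\rfloor,\qquad r=\lfloor c_0N/2\rfloor,\qquad h=\lceil\log_2(6N+1)\rceil,$$
and choose distinct strings $w_0,\dots,w_{6N}$ of length $h$. Generate $n$ letters by fair coin flips, with two exceptions:

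- after the prefix $a$, the next letter is $a$ with probability $1/4+y/2$, where $y\in[0,1]$;
- after the prefix $b^rw_i$, it is $a$ with probability $(1+\tanh\theta_i)/2$, where $\theta_i\in I$.

The tree of these prefixes and one chain of fair states realize this distribution with at most $r+2^{h+1}+n+3\le2n$ states. The automaton is thus in $\mathcal A_n$.

Let $W=2^{r+h+1}$. On this family,
$$D_{sym}=W^{-1}\Big(d(y,y')+\sum_ij(\theta_i,\theta_i')\Big),$$
where $d(y,y')\le W(y-y')^2$ and $d(0,1)/W=\frac12\log3>\frac12$. Normalize $F$ as in the proof of Theorem 10. For $1/W\le t\le t'\le1/2$, Proposition 9 gives
$$|F(t')-F(t)|\le CM(1+W)e^{-c_0N}.$$
The claim follows since $2^r\le W\le Cn\,e^{c_0N/2}$. □

## 7. Conclusion

We determined the scale at which a function of the symmetrized relative entropy can be a positive definite kernel. For large $k$ and $e^{-ck}\le\delta\le1/(2k)$, it is $\Theta(\delta/k)$, in the sense of Theorems 10 and 15. On the automata of $\mathcal A_n$, it is $2^{-\Theta(n)}$. For large models, the obstruction found by Cortes et al. [2008] therefore persists under smoothing, tuning and any choice of $F$, apart from nearly constant kernels and very narrow ones. This supports using negative definite divergences, such as the squared Hellinger distance or the Jensen–Shannon divergence [Hein and Bousquet, 2005], when exact definiteness is needed.

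Our lower bound does not cover kernels that depend on $D(p\|q)$ and $D(q\|p)$ separately. Whether they can reach a coarser scale remains open.

## References

C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

E. Calabi. Isometric imbedding of complex manifolds. *Annals of Mathematics*, 58:1–23, 1953.

D. W. Catlin and J. P. D'Angelo. An isometric imbedding theorem for holomorphic bundles. *Mathematical Research Letters*, 6:43–60, 1999.

C. Cortes, M. Mohri, A. Rastogi, and M. Riley. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19(1):219–242, 2008.

N. Da Costa, C. Mostajeran, and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. In *Geometric Science of Information*, 2023.

P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

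A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. In *Proceedings of CVPR*, 2015. arXiv:1411.0296.

M. Harandi, M. Salzmann, and F. Porikli. Bregman divergences for infinite dimensional covariance matrices. In *Proceedings of CVPR*, 2014. arXiv:1403.4334.

M. Hein and O. Bousquet. Hilbertian metrics and positive definite kernels on probability measures. In *Proceedings of AISTATS*, 2005.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

P. J. Moreno, P. P. Ho, and N. Vasconcelos. A Kullback–Leibler divergence based kernel for SVM classification in multimedia applications. In *Advances in Neural Information Processing Systems 16*, 2003.

K.-H. Neeb and G. Ólafsson. Reflection positivity and conformal symmetry. *Journal of Functional Analysis*, 266:2174–2224, 2014.

P. Ressel. De Finetti-type theorems: an analytical approach. *Annals of Probability*, 13:898–922, 1985.

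I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44:522–536, 1938a.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938b.
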